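# Hybrid backstepping under sublinear input perturbations: when a local stabilizer extends globally, and with how many modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $\dot z=f_1(z,y)+h_1(z,y,u)$, $\dot y=f_2(z,y)u+h_2(z,y,u)$, with $y,u\in\mathbb R^m$ and $f_2$ invertible, in which the terms $h_1,h_2$ obstruct backstepping. We assume that these terms grow sublinearly in $u$, and that a local hybrid stabilizer with $N$ modes and strict Lyapunov functions is given. We prove that this stabilizer extends to a global one if and only if the $z$-equation, with $y$ and $u$ as independent inputs, can be steered from every state arbitrarily close to the origin. The extension has $N+2$ modes if $m=1$ and $N+1$ modes if $m\ge2$, whatever the dimension of $z$. For every $N$ and $m$, there is a system for which no extension has fewer modes. The criterion also applies to chains of integrators with bounded perturbations.

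## 1. Introduction

Backstepping stabilizes a subsystem through a virtual control and then makes the true input enforce that control. When the true input also enters the subsystem, the second step leads to an implicit equation, which may have no continuous solution.

Stein Shiromoto, Andrieu and Prieur [1] (see also [2]) avoid this equation for single-input systems. They steer the state close to a compact set and then switch to a given local controller with $N$ modes, obtaining a global stabilizer with $2N$ modes. Their theorem has three further hypotheses:

- the input-dependent terms, and one partial derivative, are bounded uniformly in the input;
- a smooth virtual control decreases a smooth Lyapunov function outside a compact set, for every value of the true input;
- the resulting attractor lies in the basin of the local controller.

We weaken the first hypothesis to sublinear growth, with no bound on derivatives. We replace the other two by one controllability condition, which is necessary as well as sufficient. Any number $m$ of inputs is allowed. The feedback law adds two modes to the local controller if $m=1$, and one if $m\ge2$. Both numbers are optimal in the worst case, for every $N$.

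Treating a state driven by an unbounded input as a new input is classical in open-loop problems [3], [4], and the open-loop part of our theorem is an instance of this principle. Asymptotically controllable systems are also known to admit discontinuous [5], [6] and hybrid [7], [8] stabilizers. These hybrid constructions use one mode for each patch of a locally finite cover, and the number of patches may be infinite. Our contribution is to store the index of the patch in the state $y$ of the plant, which gives a bound on the number of modes independent of the dimension, and to prove the matching lower bound. We borrow proximal aiming from [5], semiconcave Lyapunov functions from [9], and hysteresis between local and global controllers from [10]. The lower bound develops the observation of [11] that disconnected sets of useful inputs obstruct continuous feedback. Hybrid backstepping is also studied in [12], where a synergistic Lyapunov function is given in advance.

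Section 2 formulates the problem and Section 3 states the results. Section 4 gives tests for the controllability condition, and Section 5 treats two examples. The proofs are in Section 6, and Section 7 concludes.

**Notation.** The Euclidean norm is $|\cdot|$. Open and closed balls are $B(a,r)$ and $\bar B(a,r)$, and $\operatorname{int}S$ is the interior of $S$. We write $t_+=\max(t,0)$. The first two canonical vectors of $\mathbb R^m$ are $e_1,e_2$, with the convention $e_2=0$ if $m=1$.

## 2. Problem statement

### A. Class of systems

Let $k,m\ge1$ and $n=k+m$. We study
$$
\dot z=f_1(z,y)+h_1(z,y,u),\qquad \dot y=f_2(z,y)u+h_2(z,y,u), \tag{1}
$$
with state $x=(z,y)\in\mathbb R^k\times\mathbb R^m$ and input $u\in\mathbb R^m$. All four functions are locally Lipschitz, and the matrix $f_2(x)$ is invertible for every $x$. We abbreviate (1) as $\dot x=f(x,u)$ and put $F=f_1+h_1$. The *reduced system* is
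$$
\dot z=F(z,v,w), \tag{2}
$$
where $v,w\in\mathbb R^m$ are independent inputs.

### B. Preliminaries

Open-loop inputs are piecewise continuous. A system is *approximately null controllable* if, from every initial state, the closure of the reachable set contains the origin. By continuous dependence, this closure is forward invariant under every input, and it is unchanged if only piecewise constant inputs are used.

As in [1], a *hybrid feedback law* $\mathbb K$ has a finite set $Q$ of *modes*. Each $q\in Q$ has closed sets $C_q,D_q$ with $C_q\cup D_q=\mathbb R^n$, a continuous map $\varphi_q:\mathbb R^n\to\mathbb R^m$, and a map $g_q:D_q\rightrightarrows Q$ with closed graph and nonempty values. The closed loop is
$$
\dot x=f(x,\varphi_q(x))\quad(x\in C_q),\qquad q^+\in g_q(x)\quad(x\in D_q).
$$
Solutions are understood as in [13]. A maximal solution is complete unless it ends with a flow that escapes to infinity in finite time [13, Proposition 6.10]. We call $\mathbb K$ a *global stabilizer* if $\{0\}\times Q$ is Lyapunov stable and every maximal solution is complete and satisfies $x\to0$.

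Two laws *coincide at* $(x,q)$ if both have the mode $q$ and, in that mode, they prescribe at $x$ the same membership in the flow and jump sets, the same input and the same jumps.

### C. Assumptions

The first assumption is that of [1].

**Assumption 1 (Local controller).** There are a hybrid feedback law $\mathbb K^\ell=(C_q^\ell,D_q^\ell,\varphi_q^\ell,g_q^\ell)$ with modes $\hat Q=\{1,\dots,N\}$, positive definite proper $C^1$ functions $V_q$, and $c_\ell>0$ such that, whenever $0<V_q(x)<c_\ell$,
$$
\begin{aligned}
\nabla V_q(x)\cdot f(x,\varphi^\ell_q(x))&<0&&\text{if }x\in C_q^\ell,\\
V_p(x)-V_q(x)&<0&&\text{if }x\in D_q^\ell,\ p\in g_q^\ell(x).
\end{aligned} \tag{3}
$$

The decrease is uniform on each set $\{a\le V_q\le b\}$ with $0<a<b<c_\ell$. Hence the origin is stable under $\mathbb K^\ell$, and the maximal solutions starting with $V_q(x)<c_\ell$ converge to it.

**Assumption 2 (Growth).** As $|u|\to\infty$, we have $|h_1(x,u)|+|h_2(x,u)|=o(|u|)$, uniformly for $x$ in compact sets.

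**Assumption 3 (Controllability).** System (2) is approximately null controllable.

## 3. Results

Assumption 3 does not provide a smooth Lyapunov function for (2). The following variant of the constructions in [5], [9] takes its place.

**Proposition 1.** *Suppose that Assumption 3 holds, and let $O\subset\mathbb R^k$ be an open neighborhood of the origin. There is a continuous function $\Theta$, with $\Theta(z)\ge|z|$, that has the following property. For every $\zeta\notin O$, there are a smooth function $\phi$ and inputs $v,w$ such that*
$$
\phi\ge\Theta\ \text{ near }\zeta,\qquad \phi(\zeta)=\Theta(\zeta),\qquad \nabla\phi(\zeta)\cdot F(\zeta,v,w)\le-1 .
$$

Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, the following statements are equivalent.*

*(a) Assumption 3 holds.*

*(b) System (1) is approximately null controllable.*

*(c) For every $c_0\in(0,c_\ell)$, system (1) has a global stabilizer that coincides with $\mathbb K^\ell$ at every $(x,q)$ with $q\in\hat Q$ and $V_q(x)\le c_0$, and that has $N+2$ modes if $m=1$ and $N+1$ modes if $m\ge2$.*

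Neither number can be lowered.

**Theorem 2.** *For all $N,m\ge1$, there are a system (1), with $k=N$ and $h_1,h_2$ bounded in $u$, and a local controller $\mathbb K^\ell$ with $N$ modes, which satisfy Assumptions 1–3 and have the following property. Every global stabilizer that coincides with $\mathbb K^\ell$ on a neighborhood of $\{0\}\times\hat Q$ has at least $N+2$ modes if $m=1$, and at least $N+1$ modes if $m\ge2$.*

*For $N=1$, these lower bounds hold for every global stabilizer, whether or not it coincides with $\mathbb K^\ell$.*

**Remark 1.** Section 4 shows that the hypotheses of [1, Theorem 1] imply Assumptions 1–3. For $N\ge2$, Theorem 1 uses at most the $2N$ modes of [1]. For $N=m=1$ it uses three modes where [1] uses two, and Theorem 2 shows that this is unavoidable in the larger class. Our law is less explicit than that of [1], and it uses the function $h_1$ itself, not just bounds on it.

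**Remark 2.** Theorem 1 fails if $h_1$ may grow linearly, however small the slope. Given $\theta\ne0$, put $\zeta=z-\theta y$ and consider
$$
\dot z=\zeta^3-\zeta+\theta u,\qquad \dot y=u .
$$
Assumption 1 holds with $u=-y$, $V_1=\zeta^2+y^2$ and $c_\ell=1$. Assumption 3 holds because $w$ assigns $\dot z$ freely. But $\dot\zeta=\zeta^3-\zeta$, so no input moves the state off the line $\zeta=1$.

## 4. Methods to check the controllability condition

Under Assumption 1, let
$$
\Pi=\{z: V_q(z,y)<c_\ell\text{ for some }y\in\mathbb R^m,\ q\in\hat Q\}.
$$

**Proposition 2.** *Suppose that Assumption 1 holds and that a proper $C^1$ function $W:\mathbb R^k\to[0,\infty)$ satisfies*
$$
\inf_{v,w}\nabla W(z)\cdot F(z,v,w)<0\qquad\text{for all }z\notin\Pi .
$$
*Then Assumption 3 holds.*

This test covers the setting of [1]. There $h_1$ and $h_2$ are bounded by a continuous function of $x$, so our Assumption 2 holds. Adding the Lyapunov inequalities in items a) and b) of [1, Assumption 2] gives
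$$
\nabla W(z)\cdot F(z,\psi(z),w)\le\varepsilon\,[\alpha(M)-\alpha(W(z))]\qquad\text{for all }z,w, \tag{4}
$$
where $W$ is proper, nonnegative and $C^1$, $\psi$ is the virtual control, $\alpha\in\mathcal K_\infty$ and $\varepsilon,M>0$. Finally, [1, Assumption 3] requires $V_q(z,\psi(z))<c_\ell$ whenever $W(z)\le M$. Thus $W>M$ outside $\Pi$, and Proposition 2 applies.

The reduction can be iterated. Consider
$$
\begin{aligned}
\dot z&=F(z,y_1,\dots,y_{r+1}),\\
\dot y_j&=G_j(z,y_1,\dots,y_j)\,y_{j+1}+d_j(z,y_1,\dots,y_{r+1}),\qquad 1\le j\le r,
\end{aligned} \tag{5}
$$
where $y_j\in\mathbb R^m$ and $u=y_{r+1}$. The data are locally Lipschitz and the matrices $G_j$ are invertible.

**Proposition 3.** *Suppose that (5) satisfies Assumption 1, and that $|F|\le\Psi_1(z,y_1)$ and $|d_j|\le\Psi_j(z,y_1,\dots,y_j)$ for continuous functions $\Psi_j$. Then statement (c) of Theorem 1 holds for (5) if and only if the system $\dot z=F(z,v_1,\dots,v_{r+1})$, with independent inputs $v_j$, is approximately null controllable.*

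In particular, the number of added modes does not grow with the length of the chain.

## 5. Illustration

The example of [1] is
$$
\dot z=z+y+\theta\,[z^2+(1+z)\sin u],\qquad\dot y=u .
$$
In [1], the hypotheses are verified for $\theta=0.1$, with a local gain computed from matrix inequalities so that its basin contains the attractor.

Let $\theta\ne-1$ be arbitrary. The linearization is controllable. Any linear feedback that makes it exponentially stable satisfies Assumption 1 with $N=1$, a quadratic $V_1$ and a small $c_\ell$. Assumption 2 is clear. The choice $v=-2z-\theta z^2$, $w=0$ turns (2) into $\dot z=-z$. Hence every such linear feedback, restricted to a neighborhood of the origin, extends to a global stabilizer with three modes.

The virtual control may also have no effect at all, as in
$$
\dot z=-z+z^2\cos u,\qquad \dot y=u .
$$
Inequality (4) is impossible here: for $w=0$, it would make the proper function $W$ decreasing for large $z$. However, $u=-y$ is a local stabilizer, and $w=\pi/2$ gives $\dot z=-z$ in (2). So Theorem 1 applies.

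## 6. Proofs

We use two elementary facts. A locally bounded function on a Euclidean space has a smooth strict majorant. Also, if each point of a closed set is given an open neighborhood, and these have uniformly bounded diameters, then the set is covered by a subfamily with finitely many base points in each bounded region.

### 6.1. Proof of Proposition 1

For each $a\in\mathbb R^k$, choose a trajectory $z_a:[0,T_a]\to\mathbb R^k$ of (2) from $a$ to $O$ with a piecewise constant input. Put $b_a=1+\max_t|z_a(t)|$. An input that works for one point works on a neighborhood of it, with uniformly bounded trajectories. Using a locally finite cover, we can therefore make $T_a+b_a$ locally bounded in $a$. Fix a continuous function $H$ with $H(a)>T_a+b_a$.

Choose $d_a\in(0,1]$ with $B(z_a(T_a),d_a)\subset O$. Let $K_a$ be a Lipschitz constant of $F(\cdot,v,w)$ on $\bar B(0,b_a)$ for the finitely many input values used by $z_a$. Define
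$$
\phi_{a,t}(z)=b_a+T_a-t+\Lambda_ae^{-2K_at}|z-z_a(t)|^2,\qquad t\in[0,T_a],
$$
with $\Lambda_a>0$ so large that $\phi_{a,t}(z)>H(z)$ whenever $|z-z_a(t)|=d_a$.

Consider the function equal to $\min(H(z),\phi_{a,t}(z))$ if $|z-z_a(t)|\le d_a$, and to $H(z)$ otherwise. It is continuous in $(t,z)$, so its minimum $\Theta_a(z)$ over $t$ is continuous. Moreover $\Theta_a(a)<H(a)$.

Choose a set $S\subset\mathbb R^k$, finite in each bounded region, such that the sets $\{\Theta_a<H\}\cap B(a,1)$, $a\in S$, cover $\mathbb R^k$. Put $\Theta=\inf_{a\in S}\Theta_a$. Since $\phi_{a,t}\ge|a|$, all but finitely many of these $\Theta_a$ equal $H$ on a given compact set. Hence $\Theta$ is continuous and $\Theta<H$.

For each $\zeta$, we thus have $\Theta(\zeta)=\phi_{a,t}(\zeta)$ for some $a,t$ with $|\zeta-z_a(t)|<d_a$. It follows that $\Theta(\zeta)\ge b_a\ge|\zeta|$ and that $\phi_{a,t}\ge\Theta$ near $\zeta$.

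If $\zeta\notin O$, then $t<T_a$. By minimality, the right derivative of $\phi_{a,t}(\zeta)$ in $t$ is nonnegative. Let $(v,w)$ be the input just after time $t$, and put $e=\zeta-z_a(t)$ and $\Lambda=\Lambda_a\exp(-2K_at)$. Then
$$
0\le-1-2\Lambda\big(K_a|e|^2+e\cdot F(z_a(t),v,w)\big)\le-1-2\Lambda\,e\cdot F(\zeta,v,w).
$$
Since $\nabla\phi_{a,t}(\zeta)=2\Lambda e$, the function $\phi=\phi_{a,t}$ has the required properties. ∎

### 6.2. Proof of Theorem 1

The controller applies constant inputs in small pairwise disjoint boxes, so all the boxes can share one mode. Between boxes, it moves $y$ rapidly along a curve that is certain to meet a useful box. The first lemma produces this curve and the second produces the rapid motion.

**Lemma 1.** *Let $G\subset\mathbb R^n$ be open and meet every fiber $\{z\}\times\mathbb R^m$. There are a smooth diffeomorphism $(z,y)\mapsto(z,\Phi_z(y))$ of $\mathbb R^n$ and a locally bounded function $R_0>0$ such that, for every $z$:*

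- *$\Phi_z(y)=y$ whenever $|y|\ge R_0(z)$;*
- *some $y$ satisfies $|y|<R_0(z)$, $(z,y)\in G$ and $\Phi_z(y)\in\mathbb Re_1$.*

*Proof.* Choose a locally finite cover of $\mathbb R^k$ by closed balls $K_j$ of radius at most one, and points $a_j$ with $K_j\times\{a_j\}\subset G$. This condition is open in $a_j$, so we may take the $a_j$ distinct. Choose smooth functions $\chi_j$, equal to one on $K_j$, whose supports are compact and form a locally finite family. If $m=1$, let $\Phi_z$ be the identity.

If $m\ge2$, choose distinct points $b_j\in\mathbb Re_1$, different from all the $a_l$. For each $j$, only finitely many $l\ne j$ satisfy $\operatorname{supp}\chi_l\cap\operatorname{supp}\chi_j\ne\emptyset$. Join $a_j$ to $b_j$ by a smooth embedded arc that avoids the corresponding points $a_l,b_l$. Extending the velocity of this arc gives a smooth compactly supported vector field $X_j$ that vanishes at those points and whose time-one map sends $a_j$ to $b_j$.

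Let $\Phi_z$ be the composition, in increasing order of $j$, of the time-$\chi_j(z)$ maps of the $X_j$. Locally in $z$, this is a finite composition. If $z\in K_j$, all factors other than the $j$-th fix $a_j$ and $b_j$. Hence $\Phi_z(a_j)=b_j$.

In both cases, choose $R_0$ locally bounded so that $B(0,R_0(z))$ contains $a_j$, and also $\operatorname{supp}X_j$ if $m\ge2$, whenever $z\in\operatorname{supp}\chi_j$. ∎

**Lemma 2.** *Suppose that Assumption 2 holds. Let $(z,y)\mapsto(z,\eta(z,y))$ be a smooth diffeomorphism of $\mathbb R^n$, and let $\epsilon:\mathbb R^k\to(0,1/2]$ be continuous. There are a continuous feedback $\varphi$ and a continuous function $\lambda\ge1$ such that, along $\dot x=f(x,\varphi(x))$ in the set $\{|\eta|\ge\epsilon(z)\}$,*
$$
|\dot z|\le\epsilon\lambda|\eta|,\qquad|\dot\eta+\lambda\eta|\le\epsilon\lambda|\eta| . \tag{6}
$$
*In that set, $\rho=|\eta|$ and $\omega=\eta/|\eta|$ satisfy*
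$$
\dot\rho\le-\lambda\rho/2,\qquad|\dot z|\le-2\epsilon\dot\rho,\qquad|\dot\omega|\le-2\epsilon\dot\rho/\rho . \tag{7}
$$
*Every flow that stays in that set is bounded and has finite duration.*

*Proof.* Let $Y=-f_2^{-1}(\partial_y\eta)^{-1}\eta$. With $u=\lambda Y(x)$,
$$
\dot z=F(x,u),\qquad\dot\eta+\lambda\eta=\partial_z\eta\,F(x,u)+\partial_y\eta\,h_2(x,u).
$$
For $x$ in a compact set and any $\gamma>0$, Assumption 2 gives $|F|+|h_2|\le\gamma|u|+\text{const}$. Both right-hand sides are therefore $o(\lambda)$ as $\lambda\to\infty$, uniformly on compact sets. Choose a continuous $\lambda(x)\ge1$ so large that both have norm at most $\lambda\epsilon^2$, and let $\varphi=\lambda Y$. This gives (6).

The inequalities (7) follow from (6) and $|\dot\omega|\le|\dot\eta+\lambda\eta|/\rho$. They imply $|z(t)-z(0)|\le\rho(0)$ and $\rho(t)\le\rho(0)e^{-t/2}$. So the flow is bounded, $\epsilon(z)$ has a positive lower bound along it, and $\rho\ge\epsilon(z)$ cannot hold forever. ∎

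We now prove the theorem. Closed-loop solutions provide open-loop inputs, so (c) implies (b). The $z$-component of a trajectory of (1) solves (2) with $(v,w)=(y,u)$, so (b) implies (a). It remains to assume (a), fix $c_0\in(0,c_\ell)$ and construct the law in (c).

**Step 1: the local region.** Fix $c_0<c<c_1<c_\ell$. By Whitney's approximation theorem [14], for each $\nu>0$ there are real-analytic functions $\tilde V_q$ with
$$
|\tilde V_q-V_q|+|\nabla\tilde V_q-\nabla V_q|<\nu\quad\text{on }\mathbb R^n .
$$
Take $\nu$ so small that $c_0+2\nu<c<c_1-2\nu$, and that the $\tilde V_q$ satisfy (3) wherever $c_0\le V_q\le c_1$. The latter is possible by compactness.

For $a\in[c,c+\nu]$, the set
$$
\mathcal L_a=\{(x,q):q\in\hat Q,\ \tilde V_q(x)\le a\}
$$
is compact and contained in $\{V_q<c_1\}$. It is also forward invariant under $\mathbb K^\ell$. Indeed, $\tilde V$ decreases along flows and jumps where $c_0\le V_q\le c_1$, and this region is a neighborhood of $\{\tilde V_q=a\}$. A jump from $V_q<c_0$ ends with $\tilde V_p<c_0+\nu<c$.

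Let $O=\{z:\tilde V_1(z,y)<c\text{ for some }y\}$, an open neighborhood of the origin. If $z\notin O$, then $\tilde V_1(z,\cdot)$ is a nonconstant analytic function bounded below by $c$. It therefore exceeds $c$ on a dense set.

**Step 2: the work cells.** Apply Proposition 1 to $O$. Given $\zeta\notin O$, take the corresponding $\phi,v,w$. By Step 1, we can move $v$ slightly so that $\tilde V_1(\zeta,v)>c$ while $\nabla\phi(\zeta)\cdot F(\zeta,v,w)<0$. Put
$$
U_\zeta(z)=\phi(z)+|z-\zeta|^2-r^2 .
$$
For a small $r\in(0,1]$, we have on $\bar B(\zeta,2r)$
$$
\phi\ge\Theta,\qquad\tilde V_1(\cdot,v)>c,\qquad\nabla U_\zeta\cdot F(\cdot,v,w)<0 .
$$
The part of this ball where $U_\zeta<\Theta$ is an open neighborhood of $\zeta$ contained in $B(\zeta,r)$.

Cover $\mathbb R^k\setminus O$ by such neighborhoods, with finitely many centers in each bounded region. Denote their data by $z_i,r_i,U_i,v_i,w_i$, for $i\ge1$. The balls $B_i=\bar B(z_i,2r_i)$ form a locally finite family. The conditions on $v_i$ are open, so we may take the $v_i$ distinct.

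Each $B_i$ meets finitely many others. We can therefore choose $\delta_i,\mu_i>0$ so that the *work cells*
$$
A_i=B_i\times\bar B(v_i,2\delta_i)
$$
are pairwise disjoint and, on $A_i$,
$$
\tilde V_1(z,y)>c,\qquad\nabla U_i(z)\cdot F(z,y,w_i)\le-\mu_i . \tag{8}
$$
Only finitely many $A_i$ meet the compact set $\{\tilde V_1\le c+\nu\}$. Hence there is $c'\in(c,c+\nu]$ such that none meets $\{\tilde V_1\le c'\}$. The *local cells* are $L_q=\{\tilde V_q\le c'\}$, for $q\in\hat Q$.

Define
$$
U(z)=\min\big(\{\Theta(z)\}\cup\{U_i(z):z\in B_i\}\big).
$$
This function is continuous because $U_i\ge\Theta$ on $B_i\setminus B(z_i,r_i)$. Also $U(z)\ge|z|-1$.

Let $M_i>0$ bound $|f(\cdot,w_i)|$ on $A_i$, and put $\sigma_i=\mu_i\min(r_i,\delta_i)/(3M_i)$. Define the *entry sets*
$$
E_0=\{\tilde V_1\le c\},\qquad E_i=\{z\in\bar B(z_i,r_i):U_i(z)\le U(z)+\sigma_i\}\times\bar B(v_i,\delta_i).
$$
Their union $E=\bigcup_{i\ge0}E_i$ is closed.

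Every fiber meets $\operatorname{int}E$. For $z\in O$, this follows from the definition of $O$. For $z\notin O$, we have $U(z)=U_i(z)<\Theta(z)$ for some $i$, and then $(z,v_i)\in\operatorname{int}E_i$.

A flow in $A_i$ with $u=w_i$ needs time at least $\min(r_i,\delta_i)/M_i$ to go from $E_i$ to $\partial A_i$. By (8), it decreases $U_i$ by at least $3\sigma_i$. Consequently,
$$
U(z_{\rm end})\le U_i(z_{\rm end})\le U_i(z_{\rm start})-3\sigma_i\le U(z_{\rm start})-2\sigma_i . \tag{9}
$$

**Step 3: search and return.** Apply Lemma 1 to $\operatorname{int}E$. Choose a smooth $R>R_0$ such that $L_1$ and all the $A_i$ lie in $\{|y|<R(z)\}$. The map $\Phi_z$ fixes every point outside $B(0,R(z))$, so it maps this ball onto itself.

Let $\kappa:\mathbb R\to\mathbb R$ be smooth, equal to $3$ on $[-1,1]$ and to $0$ outside $(-3/2,3/2)$. With $\xi=y/R(z)$, define
$$
\eta^s=3e_1+\Phi_z(y)/R(z),\qquad\eta^r=\xi-2e_1+\kappa(\xi_1)e_2 .
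$$
Both $(z,\eta^s)$ and $(z,\eta^r)$ are smooth global coordinates. The definitions give
$$
\begin{aligned}
|y|<R(z)&\ \Longrightarrow\ |\eta^s|<4,\ \text{ and }\ \eta^r\cdot e_2>2\text{ if }m\ge2,\\
|\eta^s|\le1&\ \Longrightarrow\ |y|\ge2R(z)\ \text{ and }\ \eta^r=\eta^s-5e_1,\\
|\eta^r|\le1/2&\ \Longrightarrow\ \eta^s=\eta^r+5e_1 .
\end{aligned} \tag{10}
$$

There is a continuous $\Delta:\mathbb R^k\to(0,1]$ with the following two properties at every $z_0$.

- **(P1)** For some $\tau\in[2,4]$, every point with $|z-z_0|\le\Delta(z_0)$ and $|\eta^s-\tau e_1|\le\Delta(z_0)$ lies in $\operatorname{int}E$.
- **(P2)** If $z_0\in B_i$ and $|z-z_0|\le\Delta(z_0)$, then $U(z)\le U(z_0)+\sigma_i$.

Indeed, a positive constant works near any given $z_0$. For (P1) this follows from Lemma 1 and openness, and for (P2) from continuity and local finiteness. Both properties persist when $\Delta(z_0)$ decreases, so a partition of unity gives $\Delta$.

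Put
$$
\epsilon(z)=\tfrac1{100}\min_{|z'-z|\le1}\Delta(z').
$$
Let $\varphi^s,\varphi^r$ be the feedbacks that Lemma 2 associates with $\eta^s,\eta^r$ and this $\epsilon$. The *return cell* and its entry set are
$$
P=\{|\eta^r|\ge\epsilon(z),\ \ \eta^r\cdot e_2\le3/2,\ \ V_1\ge c_0\},\qquad E^r=\{|\eta^s|\le1\}.
$$
By (10), $E^r\subset\operatorname{int}P$ and $E^r\cap E=\emptyset$. If $m\ge2$, then $P$ is also disjoint from $L_1$ and from every $A_i$. This is what saves one mode.

**Step 4: the feedback law.** Add a *search mode* $\mathsf s$ to $\hat Q$. If $m=1$, add a second mode $\mathsf r$. If $m\ge2$, let $\mathsf r$ denote the existing mode $1$. The resulting set $Q$ has the cardinality stated in (c). Assign the cells as follows.

| Cell | Mode | Input |
|---|---|---|
| $L_q$ | $q$ | $\varphi_q^\ell(x)$ |
| $A_i$ | $1$ | $w_i$ |
| $P$ | $\mathsf r$ | $\varphi^r(x)$ |

The cells of a mode $q\ne\mathsf s$ are closed, pairwise disjoint and locally finite. Their union $S_q$ is closed, and the prescribed input is continuous on it. Extend it to a continuous $\varphi_q$ on $\mathbb R^n$ by Tietze's theorem. Set
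$$
C_q=(S_q\setminus L_q)\cup(L_q\cap C_q^\ell),\qquad D_q=(L_q\cap D_q^\ell)\cup(\mathbb R^n\setminus\operatorname{int}S_q),
$$
where $L_q$ and its intersections are empty if $q\notin\hat Q$. Let $g_q(x)$ consist of the elements of $g_q^\ell(x)$ if $x\in L_q\cap D_q^\ell$, together with $\mathsf s$ if $x\notin\operatorname{int}S_q$.

For the search mode, set
$$
\varphi_{\mathsf s}=\varphi^s,\qquad D_{\mathsf s}=E\cup E^r,\qquad C_{\mathsf s}=\mathbb R^n\setminus\operatorname{int}D_{\mathsf s},
$$
with $g_{\mathsf s}=\{1\}$ on $E$ and $g_{\mathsf s}=\{\mathsf r\}$ on $E^r$.

These data form a hybrid feedback law. It coincides with $\mathbb K^\ell$ wherever $\tilde V_q<c'$, and in particular wherever $V_q\le c_0$.

**Step 5: the search reaches $E$.** A flow in a mode $q\ne\mathsf s$ stays in one cell. We call a flow interval, possibly of zero length, a *work*, *return* or *search phase* if it takes place in $A_i\times\{1\}$, in $P\times\{\mathsf r\}$ or in mode $\mathsf s$, respectively.

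By (8), Lemma 2 and the inclusion $C_{\mathsf s}\subset\{|\eta^s|\ge1\}$, each such phase is bounded and has finite duration. In a maximal solution, it therefore ends with a jump. Work and return phases end on the boundary of their cell and are followed by a search. We say that an *entry* occurs when the solution jumps from mode $\mathsf s$ at a point of $E$.

*Claim. If a maximal solution is in mode $\mathsf s$ at a point $(z_0,y_0)$ with $|\eta^s|\le4$, then an entry subsequently occurs at a point with $|z-z_0|\le\Delta(z_0)$.*

If the current search does not end with an entry, it ends in $E^r$. By (10), a return then starts with $|\eta^r|\le6$ and $\eta^r\cdot e_2\le1$. During the return, $|\eta^r|$ decreases and (6) gives
$$
\tfrac{d}{dt}(\eta^r\cdot e_2)\le\lambda\,(-\eta^r\cdot e_2+6/100).
$$
So $\eta^r\cdot e_2$ stays at most one, and the return ends with $V_1=c_0$ or with $|\eta^r|=\epsilon(z)$. In the first case $x\in\operatorname{int}E_0$, and an entry follows without further flow. In the second case, by (10), a second search starts with $|\eta^s-5e_1|=\epsilon(z)$.

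In these at most three phases, the respective functions $\rho$ decrease by at most $3$, $6$ and $5$. By (7), the displacement of $z$ is at most $28$ times the supremum of $\epsilon$ along the path, and so is less than one. It follows that $\epsilon\le\epsilon_0:=\Delta(z_0)/100$ along the path. Therefore
$$
|z-z_0|\le28\epsilon_0\le\Delta(z_0).
$$

It remains to show that the second search does not end in $E^r$. It starts with $4<\rho<6$ and $|\omega-e_1|\le\epsilon_0$. By (7), throughout this search,
$$
|\omega-e_1|\le\epsilon_0+2\epsilon_0\log6\le5\epsilon_0 .
$$
If it ended in $E^r$, then $\rho$ would take the value $\tau$ of (P1) at an interior time of the flow. At that time $|\eta^s-\tau e_1|\le20\epsilon_0$, so $x\in\operatorname{int}E$. This contradicts $x\in C_{\mathsf s}$ and proves the claim.

**Step 6: attractivity and stability.** A maximal solution that never visits $\mathsf s$ is a solution of the local closed loop in $\mathcal L_{c'}$. It is complete and converges to the origin. Every other maximal solution makes an entry: its first search ends either in $E$, or in $E^r$, where the claim applies.

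Suppose that an entry occurs in $E_i$ with $i\ge1$. The work phase that follows decreases $U$ by at least $2\sigma_i$, by (9). It ends with $z\in B_i$ and $|\eta^s|<4$. By the claim and (P2), there is a later entry at which $U$ is lower by at least $\sigma_i$ than at the previous one.

All these entries lie over one compact sublevel set of $U$, which meets only finitely many $B_i$. The relevant $\sigma_i$ thus have a positive minimum. As $U$ is bounded below, an entry in $E_0$ occurs after finitely many phases. From then on the solution stays in $\mathcal L_c$, where our law coincides with $\mathbb K^\ell$. It is complete and converges to the origin.

Finally, let $x$ be so small that $V_q(x)<c_0$ for all $q\in\hat Q$. Then $x\notin P$ and $x\in\operatorname{int}E_0$. A solution starting at $x$ in an added mode reaches mode $1$ in at most two jumps, without flowing. In the modes of $\hat Q$ it follows the local closed loop. Hence $\{0\}\times Q$ is stable. ∎

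### 6.3. Proof of Theorem 2

**Step 1: the system.** Let $z\in\mathbb R^N$. For $1\le j\le N$, put
$$
u_j=3(j-1)e_1,\qquad p_j(x)=z_j^4+\big((|y|^2-|z|^2)_+\big)^2 .
$$
Let $X(x)=-\big((|z|-|y|)_+\,z,\ |y|\,y\big)$. Let $d(u)$ be $u$ minus its projection onto $\bar B(0,3N)$. Consider
$$
\dot x=(0,d(u))+\big|1-|x|^2\big|\sum_{j=1}^N(1-|u-u_j|)_+\,p_j(x)\,X(x). \tag{11}
$$
This has the form (1) with $f_1=0$, $f_2=I$ and $h_1,h_2$ bounded in $u$, locally uniformly in $x$. So Assumption 2 holds.

The function $p=\max_jp_j$ is positive off the origin. Define the local controller by
$$
\varphi_j^\ell=u_j,\quad C_j^\ell=\{p_j\ge p/2\},\quad D_j^\ell=\{p_j\le p/2\},\quad g_j^\ell(x)=\{l:p_l(x)=p(x)\},
$$
and put $V_j=|x|^4-\gamma p_j$. We have $x\cdot X(x)<0$ for $x\ne0$. By homogeneity, a small $\gamma>0$ gives $V_j\ge|x|^4/2$ and $\nabla V_j\cdot X<0$ off the origin. A jump decreases $V$ by at least $\gamma p/2$. Thus Assumption 1 holds with $c_\ell=1/2$.

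Assumption 3 follows from Proposition 2 with $W=|z|^2$. For $z\ne0$, take $w=u_j$ with $z_j\ne0$, and take $v$ with $|v|<|z|$ and $|(z,v)|\ne1$.

**Step 2: labels.** Fix a global stabilizer of (11), with set of modes $Q$. Say that $x\ne0$ *carries the label* $j\in\{1,\dots,N\}$ if some mode $q$ has $x\notin D_q$ and $|\varphi_q(x)-u_j|<1$. Say that it carries the label $\infty$ if some mode has $x\notin D_q$ and $|\varphi_q(x)|>3N$. If $m=1$, replace $\infty$ by two labels $+$ and $-$, according to the sign of $\varphi_q(x)$. The set of points carrying a given label is open. We need three facts.

(i) *Every $x\ne0$ carries at least one label and at most $|Q|$ labels.* Some mode has $x\notin D_q$, since otherwise a solution could jump forever at $x$. In every such mode $f(x,\varphi_q(x))\ne0$, since otherwise there would be a constant solution. By (11), each such mode supplies exactly one label.

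(ii) *The label $j$ is absent where $p_j=0$ or $|x|=1$.* The corresponding velocity would vanish there.

(iii) *Let $m=1$ and $z\ne0$. No closed interval $I\subset\mathbb R$ with nonempty interior has all of the following properties:*

- *no point $(z,y)$ with $y\in I$ and $|y|<|z|$ carries a label in $\{1,\dots,N\}$;*
- *the lower endpoint of $\{z\}\times I$, if there is one, carries only $+$;*
- *the upper endpoint, if there is one, carries only $-$.*

Suppose that $I$ has these properties. At each point of $\{z\}\times I$ outside $D_q$, the velocity in mode $q$ has zero $z$-component, and at an endpoint it points strictly inward. So from every point of $\{z\}\times I$, in every mode, one can either jump or flow within this closed set. Some maximal solution therefore remains in it, which contradicts convergence to the origin.

**Step 3: stabilizers that extend $\mathbb K^\ell$.** Choose $s_0\in(0,1)$ so that the two laws coincide on the sphere $|x|=s_0$ in all modes of $\hat Q$. Each point of this sphere carries every label $j$ that maximizes $p_j$.

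Suppose first that $m=1$. Consider the polytope
$$
T=\Big\{t\in[0,1]^N:\sum_jt_j=1\Big\}\times[s_0,1]\times[-1,1].
$$
Give $(t,s,\tau)\in T$ the labels of the point $x=s\,(t,\tau|t|)/|(t,\tau|t|)|$. By (ii), the label $j$ is absent on the faces $t_j=0$ and $s=1$.

Delete the label $+$ on the faces $\tau=1$ and $s=s_0$. Delete the label $-$ on the faces $\tau=-1$ and $s=s_0$. Every point keeps a label. On $s=s_0$, this follows from the choice of $s_0$. On $\tau=\pm1$, it follows from (iii) with $I=[|z|,\infty)$ and $I=(-\infty,-|z|]$.

For each label $a$, let $\beta_a$ be the distance to the closed set of points of $T$ that do not carry it. Put $\bar\beta=\frac1N\sum_{j=1}^N\beta_j$. Define a continuous vector field $Y$ on $T$ by
$$
Y_{t_j}=\bar\beta-\beta_j,\qquad Y_s=\bar\beta-\beta_+,\qquad Y_\tau=\beta_+-\beta_- .
$$
The absence of labels on the faces listed above shows that $Y$ belongs everywhere to the tangent cone of $T$.

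By Brouwer's theorem, the map $b\mapsto\operatorname{proj}_T(b+Y(b))$ has a fixed point. There $Y$ also belongs to the normal cone, so $Y=0$. All the $\beta_a$ are then equal, and they are positive because the point carries some label. This point carries all $N+2$ labels, and (i) gives $|Q|\ge N+2$.

If $m\ge2$, omit the variable $\tau$ and use $x=(st/|t|,0)$. Delete the label $\infty$ on $s=s_0$, and replace $\beta_+$ by $\beta_\infty$. The same argument gives $|Q|\ge N+1$.

**Step 4: arbitrary stabilizers when $N=1$.** Suppose that $m\ge2$ and $|Q|=1$. The labels $1$ and $\infty$ partition the connected set $\mathbb R^n\setminus\{0\}$ into open sets. By (ii), the label is $\infty$ everywhere. Then $z$ is constant along all solutions, a contradiction.

Suppose that $m=1$ and $|Q|\le2$. On the half-plane $z>0$, choose continuous nonnegative functions with sum one, each positive exactly where one of the labels $+,-,1$ is carried. By (i), they define a map into the boundary of a triangle. Identify this boundary with $\mathbb R/3\mathbb Z$, placing the vertices $+,-,1$ at $0,1,2$.

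The half-plane is simply connected, so the map lifts to a continuous real function $\vartheta$. Where $\vartheta\in[0,1]$, the label $1$ is absent. The value $0$ means that only $+$ is carried, and the value $1$ that only $-$ is carried. By (ii), we can normalize the lift so that $\vartheta\in[0,1]$ on the unit half-circle.

Fix $z=1/\sqrt2$ and regard $\vartheta$ as a function of $y\in[-z,z]$. Both endpoints lie on the unit circle, so $\vartheta(\pm z)\in[0,1]$. By (iii) with $I=\mathbb R$, the open set of those $y\in(-z,z)$ with $\vartheta(y)\notin[0,1]$ is nonempty. Let $y_1<y_2$ be its infimum and supremum. Then $\vartheta(y_1),\vartheta(y_2)\in\{0,1\}$.

Applying (iii) to $(-\infty,y_1]$ gives $\vartheta(y_1)=0$. Applying it to $[y_2,\infty)$ gives $\vartheta(y_2)=1$. Hence $[y_1,y_2]$ contains an interval on which $\vartheta$ goes from $0$ to $1$ while staying in $[0,1]$. This contradicts (iii). ∎

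### 6.4. Proof of Proposition 2

Let $\mathcal R$ be the closure of a reachable set of (2). The proper function $W$ attains its minimum on $\mathcal R$ at some $z$. If $z\notin\Pi$, a constant input would decrease $W$ from $z$, contrary to the forward invariance of $\mathcal R$. So $V_q(z,y)<c_\ell$ for some $y,q$. A maximal solution of the local closed loop from $(z,y,q)$ converges to the origin, and its $z$-component solves (2). Hence $0\in\mathcal R$. ∎

### 6.5. Proof of Proposition 3

For $0\le j\le r$, let $\Sigma_j$ be the subsystem of (5) with state $(z,y_1,\dots,y_j)$ and independent inputs $y_{j+1},\dots,y_{r+1}$. The full system $\Sigma_r$ has the form (1) with $y=y_r$, and it satisfies Assumption 2. By Theorem 1, it suffices to show that $\Sigma_j$ is approximately null controllable if and only if $\Sigma_{j-1}$ is, for $1\le j\le r$. Trajectories of $\Sigma_j$ project to trajectories of $\Sigma_{j-1}$, which gives one implication.

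For the other, we use the reduction principle of [3], [4]. Let $\mathcal R$ be the closure of a reachable set of $\Sigma_j$, and let $e\in\mathbb R^m$. Apply $y_{j+1}=\lambda G_j^{-1}e$, with the remaining inputs zero, for time $1/\lambda$. In the time scale $\lambda t$, the vector field is $(0,e)+O(1/\lambda)$ on compact sets, by the bounds $\Psi_l$. Letting $\lambda\to\infty$ shows that $\mathcal R+(0,e)\subset\mathcal R$. Thus $\mathcal R=\mathcal R'\times\mathbb R^m$ for a nonempty closed set $\mathcal R'$.

Given $a\in\mathcal R'$ and $v\in\mathbb R^m$, a trajectory of $\Sigma_j$ from $(a,v)$ with a constant input projects to a curve in $\mathcal R'$. So every velocity of $\Sigma_{j-1}$ at $a$ belongs to the contingent cone of $\mathcal R'$ at $a$. By Nagumo's theorem [15], a closed set is forward invariant under a locally Lipschitz vector field that belongs to its contingent cone at each of its points. Hence $\mathcal R'$ is invariant for $\Sigma_{j-1}$ under piecewise constant inputs. If $\Sigma_{j-1}$ is approximately null controllable, then $0\in\mathcal R'$, and so $0\in\mathcal R$. ∎

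## 7. Conclusion

When the terms that obstruct backstepping grow sublinearly in the input, a local hybrid stabilizer satisfying Assumption 1 extends globally exactly when the reduced system is approximately null controllable. In the worst case, the extension requires two added modes for one input and one added mode for several inputs. The construction relies on large inputs during the search and return phases, and it does not address the problem under a prescribed input bound.
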